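\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Rc}{\mathcal R}
\newcommand{\bS}{\bar\Sigma}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Long-run market making for small risk aversion:\\ a one-cycle reduction and four power laws\\ in a Markov renewal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
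\maketitle

\begin{abstract}
We study the long-run cost of a small running quadratic inventory penalty $\eta$ for a market maker with bounded fills. The market is exogenous and consists of independent, identically distributed cycles with balanced order flow. Inside a cycle it need not be Markovian. When the expected flow responds smoothly to a small skew of the quotes, we prove that the cost is asymptotic to the value of a problem on one cycle, with a deterministic terminal penalty. This holds for any number of assets and uses only first moments. With second moments the cost is of order $\sqrt\eta$, and a linear skew given by a Riccati equation is asymptotically optimal. When instead every deviation from risk-neutral quoting has a positive unit cost, we find the exact asymptotic cost for one asset with flow attracted to a Gaussian or symmetric stable law. We then apply these results to the Markov renewal model of Fodra and Pham, under a non-degeneracy condition on the gain rates. For durations of finite variance the cost is of order $\eta^{1/2}$ or $\eta^{1/3}$. For Pareto durations of index $\beta\in(1,2)$, with profitable and directional flow during long spells, it is of order $\eta^{(\beta-1)/2}$ or $\eta^{(\beta-1)/(\beta+1)}$. The constant is identified in all four cases.
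\end{abstract}

\noindent{\bf Keywords:} Market making, Markov renewal process, regenerative process, long memory, singular perturbation, ergodic control.

\section{Introduction}

Two lines of work give tractable answers to the market making problem.
(i) {\it Quadratic approximations.} For the model of Avellaneda and Stoikov \cite{AS}, closed-form quotes were proposed in \cite{GLF} and extended to several assets in \cite{Gue,BEGV}. They rest on replacing the control problem by a quadratic one. Variants have been developed for quoting at the best limits \cite{RZ} and for Hawkes order flow \cite{Bar}. These formulas are offered as proxies for the optimum.
(ii) {\it Expansions around the risk-neutral agent.} Fodra and Pham \cite{FP} consider a Markov renewal price, an order flow correlated with it, and binary decisions to post or not to post; see also \cite{AG}. For a fixed horizon and a terminal penalty $\eta Y_T^2$, they expand the value to first order in $\eta$. They point out that their computation does not carry over to a penalty running over the whole trading period.

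A dealer carries inventory risk all day, so the running penalty over a long horizon is the natural criterion \cite{GP,CSST}. For this criterion the perturbation is singular, because the risk-neutral inventory has no stationary law. There is a second difficulty. In the model of \cite{FP} the flow leans to one side until the next price change. If the time to that change has a power tail, as it does in some queueing models of the book \cite{CdL}, we obtain the mechanism by which Lillo, Mike and Farmer \cite{LMF} explain the long memory of order flow. The inventory then has no Brownian approximation. Simulations show that persistent directional flow can defeat the closed-form quotes \cite{ML}.

The aim of this paper is to find the long-run cost $\Cc(\eta)$ of a small running penalty, with its exact constant, in a setting that allows for both difficulties. We assume that the market is exogenous, that it is made of i.i.d.\ cycles, and that the risk-neutral flow has mean zero over a cycle. The result depends on how the agent can steer her inventory. We call the market {\it elastic} if a small skew produces a proportional drift, and {\it rigid} if each unit of inventory avoided costs at least a fixed amount. Precise conditions are given in Section \ref{sec:main}.

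Our main result, Theorem \ref{thm:elastic}, concerns elastic markets with any number of assets. It states that $\Cc(\eta)$ is asymptotic to the value, per unit of time, of a problem on {\it one cycle} started with no inventory. The terminal penalty of that problem is the cost of unwinding a position in a deterministic model. Only first moments are needed, and there is no assumption of Markov dynamics within a cycle or of a scaling limit. With second moments the one-cycle problem is solved by a Riccati equation (Corollary \ref{cor:var}). In particular the linear skew underlying \cite{Gue,BEGV} is asymptotically optimal, in the long run, in the symmetric multi-asset model with exponential intensities and a running penalty. Theorem \ref{thm:rigid} treats rigid markets with one asset and a Gaussian or symmetric stable limit.

In the model of \cite{FP}, the market is elastic when a gain rate crosses zero transversally, and rigid when the gain per lot stays away from zero. Theorem \ref{thm:four} gives the following orders for $\Cc(\eta)$, together with their constants. In the last column both sides of the book are assumed profitable during long spells, and the flow there is assumed directional.
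\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & durations of finite variance & Pareto durations, $1<\beta<2$\\ \hline
elastic & $\eta^{1/2}$ & $\eta^{(\beta-1)/2}$\\
rigid & $\eta^{1/3}$ & $\eta^{(\beta-1)/(\beta+1)}$
\end{tabular}
\end{center}
To our knowledge, the one-cycle reduction and the last column are new.

Some of our tools come from neighboring fields. Power-law trade-offs between holding costs and lost revenue are familiar for one-dimensional queues \cite{KR,QV}, and small-parameter limits for liquidity provision are studied in \cite{KM}. Using a fluid value function in place of the relative value function is a standard idea in network control \cite{Mey}. The problem that arises in the rigid limit is the ergodic singular control of a stable process, whose optimal barriers are computed by Mordecki and Oli\'u \cite[Section 5.4]{MO}. Our contribution in that case is the passage to the limit.

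Section \ref{sec:model} describes the market and Section \ref{sec:problem} the control problem. Section \ref{sec:main} proves the two general theorems, and Section \ref{sec:four} applies them to the Markov renewal model. We conclude in Section \ref{sec:end}. The Appendix contains the study of the terminal penalty and the estimates on long spells.

\subsubsection*{Notation}

We write $R:=\eta^{-1/2}$. Unless stated otherwise, limits are taken as $\eta\to0^+$. The letters $C,c$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. For a differentiable function $U$ we set
\[
\Dc_U(x,e):=U(x+e)-U(x)-\nabla U(x)\cdot e .
\]

\section{Price and order flow}\label{sec:model}

\subsection{Regenerative markets}

A {\it cycle} is a filtered probability space carrying stopping times $0<t_1<\dots<t_N=\tau$, the trading events, with marks $\zeta_k$ revealed at time $t_k$. We put $t_k=\tau$ for $k>N$. A {\it cycle strategy} is a predictable process $a$ with values in a measurable set of actions. It changes the inventory by
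\[
Z^a_t:=\sum_{k\le N,\ t_k\le t}z(a_{t_k},\zeta_k),
\]
where $z$ is measurable, takes values in $\Z^d$, and satisfies $|z|\le L$.

An action $a$ earns an expected gain at the predictable rate $g_t(a)$. There is an {\it idle} action, for which $z=0$ and $g=0$. There is also a {\it risk-neutral strategy} $a^0$, for which $g^0_t:=g_t(a^0_t)=\max_ag_t(a)$. Risk is measured by an adapted process $\Sigma_t$ of symmetric matrices, with $\Sigma_0=0$ and positive semidefinite increments. Typically $\Sigma$ is the quadratic variation of prices. Set
\[
\xi:=Z^{a^0}_\tau,\qquad \Gc:=\int_0^\tau g^0_t\,dt,\qquad \bS:=\E\Sigma_\tau,\qquad q(y):=y\cdot\bS y .
\]
The market is a concatenation of independent copies of the cycle. Our standing assumption is:
\begin{itemize}
\item[\bf (A)] $\tau$, $N$, $\Gc$ and $\Sigma_\tau$ are integrable, $\bS$ is positive definite, $\E\xi=0$, and $\xi$ is not almost surely zero.
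\end{itemize}

\subsection{The Markov renewal model}\label{sec:FP}

We recall the model of \cite{FP}. The mid-price $P$ moves by ticks of size $2\delta$. A {\it spell} is the period between two price jumps. Let $I_t=\pm1$ be the direction of the last jump and $S_t$ the age of the current spell. A spell has a duration $D$ and a sign $B$, and the jump that ends it has direction $BI$. The pairs $(D,B)$ are i.i.d., with $\E B=\alpha\in[-1,1)$. The spell ends with $B=\pm1$ at the rate $h_\pm(S_t)$. We write $\bar F(s)=\P(D>s)$ and assume $m:=\E D<\infty$.

Side $\nu=+$ of the book is the one in the direction $I$, and side $\nu=-$ is the other. Small market orders reach side $\nu$ at the rate $\lambda_\nu(S_t)$. The functions $h_\pm,\lambda_\pm$ are bounded and continuous. The action is $\ell=(\ell^+,\ell^-)\in\{0,1\}^2$, where $\ell^\nu=1$ means that $L$ lots are posted on side $\nu$. A small order fills an independent random number of these lots, with mean $\vartheta_\nu>0$. A price jump through side $\nu$ fills all of them. Each lot changes the inventory $Y$ by $-\nu I$ and the cash $X$ by $\nu IP+\delta-\phi$, where $\phi\ge0$ is a fee and $I,P$ are taken just before the fill. The volume rate on side $\nu$ is
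\[
u_\nu(s):=\lambda_\nu(s)\vartheta_\nu+h_\nu(s)L .
\]

\subsubsection*{Cycles and gains}

A cycle runs from one upward jump to the next. Its number of spells $\mathsf n$ has a geometric tail, and it contains on average one spell of each direction. By Wald's identity,
\begin{equation}\label{occ}
\E\int_0^\tau\varphi(I_t,S_t)\,dt=\sum_{i=\pm1}\int_0^\infty\varphi(i,s)\bar F(s)\,ds,\qquad \E\tau=2m .
\end{equation}
Let $\tilde\alpha(s):=\E[B\,|\,D>s]$ and let $\theta^\infty(s):=2\delta\tilde\alpha(s)/(1-\alpha)$ be the long-horizon trend indicator of \cite{FP}. Since $\tilde\alpha'=(h_++h_-)\tilde\alpha-(h_+-h_-)$ and $\tilde\alpha(0)=\alpha$, the process $P^*:=P+I\theta^\infty(S)$ is a local martingale. Valuing each fill at $P^*$ gives the gain rate $g_t(\ell)=\sum_\nu\ell^\nu G_\nu(S_{t-})$, where
\begin{equation}\label{G}
G_\nu(s):=\lambda_\nu(s)\vartheta_\nu\big(\delta-\phi-\nu\theta^\infty(s)\big)-h_\nu(s)L\big(\delta+\phi+\theta^\infty(0)\big).
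\end{equation}
In a cycle started with inventory $y$, the integral $\int Y_{t-}dP^*_t$ is bounded by $C(|y|+N)\mathsf n$, as one sees by integrating the term in $I\theta^\infty(S)$ by parts. This bound is integrable. Hence the expected increment of $X+YP^*$ over the cycle is $\E\int_0^\tau g_t(\ell_t)dt$. The risk-neutral strategy is $\ell^\nu=\ind_{G_\nu>0}$.

We measure risk by
\[
\Sigma_t=wt+w'[P]_t,\qquad w,w'\ge0,\quad w+w'>0,\qquad\text{so that}\quad \bS=2(wm+4\delta^2w').
\]
This covers both the penalty $\eta\int Y^2dt$ and the penalty $\eta\int Y_-^2\,d[P]$.

\section{The market making problem}\label{sec:problem}

\subsubsection*{The cost of risk}

The {\it regret} of a cycle strategy, and its {\it risk} from the initial inventory $y$, are
\[
r(a):=\E\int_0^\tau\big(g^0_t-g_t(a_t)\big)dt\ \ge0,\qquad
\Rc(y,a):=\E\int_0^\tau (y+Z^a_{t-})\cdot d\Sigma_t\,(y+Z^a_{t-}) .
\]
A {\it strategy} uses in the $n$-th cycle a cycle strategy $a^n$ that depends measurably on the earlier cycles. Let $Y_n$ be the inventory after $n$ cycles, with $Y_0=0$. The strategy is {\it admissible} if $\E|Y_n|^3$ is finite and $o(n)$. Any strategy that respects a position limit is admissible. The exponent $3$ reflects the cost of unwinding a large position at bounded speed. We study
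\begin{equation}\label{cost}
\Cc(\eta):=\inf_{\text{admissible}}\ \limsup_{n\to\infty}\ \frac1{n\,\E\tau}\sum_{k=1}^n\E\big[r(a^k)+\eta\Rc(Y_{k-1},a^k)\big].
\end{equation}
The best long-run penalized gain per unit of time, measured at the ends of cycles, is $\E\Gc/\E\tau-\Cc(\eta)$. In the Markov renewal model it does not matter whether the inventory is marked at $P$ or at $P^*$, since $\E|Y_n|=o(n)$.

\subsubsection*{The Hamiltonian}

Suppose that the agent is charged a {\it skew} $p\in\R^d$ per unit of inventory acquired. The value of reacting to this charge is
\begin{equation}\label{H}
H(p):=\sup_a\big\{-r(a)-p\cdot\E Z^a_\tau\big\}.
\end{equation}
This is a risk-neutral problem. The function $H$ is convex, and $0\le H(p)\le L\,\E[N]\,|p|$.

To {\it truncate} a cycle strategy at $n$ is to make it idle after $t_n$. The truncated strategy satisfies $|Z|\le nL$. Truncation increases $r(a)+p\cdot\E Z^a_\tau$ by at most
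\begin{equation}\label{trunc}
\omega_n(1+|p|),\qquad \omega_n:=\E[\Gc;N>n]+L\,\E(N-n)^+\ \xrightarrow[n\to\infty]{}\ 0 .
\end{equation}

\begin{Lemma}\label{lem:risk}
For $\eps\in(0,1)$ there is $C_\eps$ such that, for all $y$ and $a$,
\[
(1-\eps)\big(q(y)+\Rc(0,a)\big)-C_\eps\ \le\ \Rc(y,a)\ \le\ (1+\eps)\big(q(y)+\Rc(0,a)\big)+C_\eps .
\]
\end{Lemma}
\begin{proof}
We may assume $\Rc(0,a)<\infty$, and must bound the cross term $2\E\int y\cdot d\Sigma_t\,Z^a_{t-}$. Choose $n$ with $\E(\Sigma_\tau-\Sigma_{t_n})\le\eps^2\bS/4$. By the Cauchy--Schwarz inequality, the interval $(t_n,\tau]$ contributes at most $\eps\sqrt{q(y)\Rc(0,a)}$ in absolute value. The interval $[0,t_n]$ contributes at most $CnL\sqrt{q(y)}\le\eps q(y)/2+C_\eps$.
\end{proof}

\begin{Lemma}[Verification]\label{lem:ver}
Let $V\ge0$ be a $C^1$ function on $\R^d$ with $|\nabla V(y)|\le C(1+|y|^2)$, and set
\[
\Phi(y,a):=r(a)+\eta\Rc(y,a)+\E V(y+Z^a_\tau)-V(y).
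\]
\begin{enumerate}
\item[(i)] If $\Phi(y,a)\ge\Lambda$ for all $y\in\Z^d$ and all $a$, then $\Cc(\eta)\ge\Lambda/\E\tau$.
\item[(ii)] Suppose that $V(y)\ge c|y|^3-C$, and that for each $y\in\Z^d$ there is $a^y$ with $\Phi(y,a^y)\le\Lambda$. Suppose that the processes $Z^{a^y}$ are uniformly bounded for $y$ outside a finite set. Then the feedback strategy $y\mapsto a^y$ is admissible and costs at most $\Lambda/\E\tau$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Both bounds follow by summing over cycles, using $\E V(Y_n)=o(n)$ in (i) and $V\ge0$ in (ii). It remains to prove admissibility in (ii). Here $\eta$ is fixed.

By Lemma \ref{lem:risk}, the averages $\frac1n\sum_{k<n}\E|Y_k|^2$ are bounded. Outside a finite set $F$, the expected increment of $V(Y_n)$ is at most $-c|Y_n|^2$. So $f:=(1+V)^{1/3}$ has, outside $F$, increments bounded by some $b_0$ and, by concavity, expected increment at most $-c$. Let $\psi_M:=((f-M)^+)^3$. By Taylor's formula, the expected increment of $\psi_M$ from $y\notin F$ is at most $C\ind_{f(y)\ge M-b_0}$, with $C$ independent of $M$. From $y\in F$ it is at most some $\eps_M$, which tends to zero as $M\to\infty$ because $\E V(y+Z^{a^y}_\tau)<\infty$. Chebyshev's inequality now gives, for large $M$,
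\[
\limsup_n\frac1n\,\E\psi_M(Y_n)\le\eps_M+CM^{-2}.
\]
Since $|y|^3\le C(\psi_M(y)+M^3)$, we conclude by letting $M\to\infty$.
\end{proof}

\section{Cost of risk and optimal controls for small risk aversion}\label{sec:main}

\subsection{The elastic case}

Given $n$ and a cycle strategy $a$, split its regret and its deviation from the risk-neutral flow as
\[
r(a)=r'(a)+r''(a),\qquad Z^a_\tau-\xi=\Delta'(a)+\Delta''(a).
\]
A prime refers to $[0,t_n]$ and a double prime to $(t_n,\tau]$. Strategies can be pasted at $t_n$, and $\E\xi=0$. Hence $H=H'_n+H''_n$, where $H'_n(p):=\sup_a\{-r'-p\cdot\E\Delta'\}\ge0$ and $H''_n\ge0$ is defined in the same way. The market is {\it elastic} if:
\begin{itemize}
\item[\bf (E1)] $H(p)=\frac12p\cdot Kp+o(|p|^2)$ as $p\to0$, with $K$ symmetric positive definite;
\item[\bf (E2)] $\lim_{n\to\infty}\limsup_{p\to0}H''_n(p)/|p|^2=0$;
\item[\bf (E3)] if $r(a^k)\to0$, then $Z^{a^k}_\tau\to\xi$ in probability.
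\end{itemize}
Condition (E2) says that the nearly break-even trades are not concentrated late in very long cycles. Condition (E3) says that the risk-neutral flow is stable under small losses of optimality. By convexity, (E1) gives $H(p)\asymp|p|^2\wedge|p|$.

Let $H^*$ be the Legendre transform of $H$. It measures the regret of steering the inventory at a given speed. The {\it fluid cost} of a position is
\begin{equation}\label{W}
W(x):=\inf\Big\{\int_0^\infty\big[H^*(-\dot x_t)+q(x_t)\big]dt\ :\ x_0=x\Big\},\qquad W_\eta(y):=R\,W(y/R),
\end{equation}
where the infimum is over absolutely continuous paths. Let $\Pi$ be the symmetric positive definite solution of the Riccati equation
\begin{equation}\label{Ric}
\Pi K\Pi=2\bS,\qquad\text{and set}\quad W_0(x):=\tfrac12x\cdot\Pi x .
\end{equation}
The next lemma is proved in Appendix \ref{app:W}.

\begin{Lemma}\label{lem:W}
Assume (A) and (E1).
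\begin{enumerate}
\item[(a)] $W$ is convex, $W(x)\asymp|x|^2+|x|^3$, and $W(x)=W_0(x)+o(|x|^2)$ as $x\to0$.
\item[(b)] $H(p)=q(x)$ for every subgradient $p\in\partial W(x)$.
\item[(c)] For each $\eps\in(0,1)$ there is a $C^1$ function $U$, equal to $W_0$ near $0$, such that
\begin{gather*}
|U-W|\le\eps W,\qquad |H(\nabla U)-q|\le\eps q,\\
-C(|e|^2\wedge|e|)\le\Dc_U(x,e)\le C|e|^2(1+|x|+|e|).
\end{gather*}
Moreover $\Dc_U(x,e)/U(e)\to1$ as $x\to0$, uniformly in $e\neq0$.
\end{enumerate}
\end{Lemma}

By (a), the subgradients of $W$ at $x$ are $O(|x|+|x|^2)$. Young's inequality then gives
\begin{equation}\label{quasi}
W(x+e)\le(1+\eps)W(x)+C_\eps(|e|^2+|e|^3).
\end{equation}
The {\it one-cycle problem} is
\begin{equation}\label{j}
j(\eta):=\inf_a\big\{r(a)+T(a)\big\},\qquad T(a):=\eta\Rc(0,a)+\E W_\eta(Z^a_\tau).
\end{equation}

\begin{Theorem}\label{thm:elastic}
Assume (A) and (E1)--(E3). Then
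\[
\Cc(\eta)\ \sim\ \frac{j(\eta)}{\E\tau}.
\]
Moreover $j(\eta)\to0$, and $\liminf j(\eta)/\sqrt\eta\ge\E W_0(\xi)\in(0,\infty]$.
\end{Theorem}

\begin{proof}
{\it Step 1: size of $j$.} Truncating $a^0$ at $n$ gives $\limsup j(\eta)\le\omega_n$, so $j(\eta)\to0$. Near-minimizers in \eqref{j} therefore have vanishing regret, and $Z^a_\tau\to\xi$ in probability along them by (E3). Since $RW_\eta\to W_0$ locally uniformly, Fatou's lemma gives the last claim. In particular $1/R=O(j)$ and $\eta=o(j)$.

\smallskip
{\it Step 2: changing the beginning of a cycle.} Fix $n$ and $\eps>0$. We claim that, for small $\eta$, any two strategies $a,\tilde a$ that agree after $t_n$ satisfy
\begin{equation}\label{surgery}
T(\tilde a)\le(1+\eps)T(a)+\eps\big(j(\eta)+r'(a)+r'(\tilde a)\big).
\end{equation}
Their inventories differ by at most $2nL$ at all times. By \eqref{quasi},
\[
T(\tilde a)\le(1+\eps)T(a)+C_{\eps,n}\Big(\eta+R^{-1}\E\big[|\Delta'(a)|^2+|\Delta'(\tilde a)|^2\big]\Big).
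\]
As $|\Delta'|\le2nL$, condition (E3) shows that for each $\eps'>0$ there is $C'$ with $\E|\Delta'|^2\le\eps'+C'r'$ for all strategies. Take $\eps'$ small enough that $2C_{\eps,n}\eps'/R\le\eps j/2$, which is possible by Step 1. Then \eqref{surgery} holds for small $\eta$.

\smallskip
{\it Step 3: the test functions.} Fix $\eps\in(0,1/50)$ and take $U$ from Lemma \ref{lem:W}. By (E1) and (E2), we can fix $n$ and a neighborhood of $0$ on which
\begin{equation}\label{loc}
\big|H(p)-\tfrac12p\cdot Kp\big|\le\tfrac\eps2\,p\cdot Kp,\qquad H''_n(p)\le\tfrac{\eps^2}2\,p\cdot Kp .
\end{equation}
Choose $x_0>0$ so small that, for $|x|\le x_0$, the following hold: $\nabla U(x)=\Pi x$; $|\Dc_U(x,\cdot)-U|\le\eps U$; and \eqref{loc} applies on the ball of radius $2|\Pi x|/\eps$.

For $\theta\in(0,2)$ let $V(y):=\theta R\,U(y/R)$. Write $x=y/R$ and $p=\theta\nabla U(x)$. Then $\eta q(y)=q(x)$, and
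\begin{equation}\label{Phi}
\Phi(y,a)=\big[r(a)+p\cdot\E Z^a_\tau\big]+\eta\Rc(y,a)+\theta R\,\E\Dc_U(x,Z^a_\tau/R).
\end{equation}
For $|x|\le x_0$ we have $\frac12p\cdot Kp=\theta^2q(x)$ by \eqref{Ric}.

\smallskip
{\it Step 4: lower bound.} Take $\theta=1-5\eps$. Let first $|x|>x_0$. The bracket in \eqref{Phi} is at least $-H(p)\ge-\theta H(\nabla U(x))\ge-(1-4\eps)q(x)$. The second term is at least $(1-\eps)q(x)-C_\eps\eta$ by Lemma \ref{lem:risk}. The third is at least $-C\E[(N^2/R)\wedge N]$, which tends to zero. So $\Phi\ge3\eps q(x)-o(1)\ge j(\eta)$ for small $\eta$.

Now let $|x|\le x_0$. By \eqref{loc},
\begin{align*}
(1-\eps)r'+p\cdot\E\Delta'&\ \ge\ -(1-\eps)H\big(\tfrac p{1-\eps}\big)\ \ge\ -(1+3\eps)\theta^2q(x),\\
\eps r''+p\cdot\E\Delta''&\ \ge\ -\eps H''_n(p/\eps)\ \ge\ -\eps\theta^2q(x).
\end{align*}
Since $(1+4\eps)\theta^2\le1-\eps$, the sum of these lower bounds is offset by the term $(1-\eps)q(x)$ from Lemma \ref{lem:risk}. Thus
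\[
\Phi(y,a)\ge\eps r'(a)+(1-\eps)r''(a)+(1-7\eps)T(a)-C_\eps\eta .
\]
Let $\tilde a$ follow $a^0$ up to $t_n$ and $a$ afterwards. Then $j\le r''(a)+T(\tilde a)$, and \eqref{surgery} gives
\[
(1-\eps)j\le\eps r'(a)+r''(a)+(1+\eps)T(a).
\]
Multiplying by $1-8\eps$, we obtain $\Phi\ge(1-10\eps)j(\eta)$ for small $\eta$. Lemma \ref{lem:ver}(i) gives the lower bound.

\smallskip
{\it Step 5: upper bound.} Take $\theta=1+10\eps$. Let first $|x|>x_0$. Then $H(p)\ge\theta H(\nabla U(x))\ge(1+8\eps)q(x)$ and $1+|p|\le Cq(x)$. By \eqref{trunc} there is $n_1$, independent of $x$ and $\eta$, and a strategy $a^y$ truncated at $n_1$ for which the bracket in \eqref{Phi} is at most $-(1+7\eps)q(x)$. The other two terms add up to at most $(1+\eps)q(x)+C(1+|x|)/R$. So $\Phi(y,a^y)\le0$ for small $\eta$.

Now let $|x|\le x_0$. Choose $a^*$ with $r(a^*)+T(a^*)\le(1+\eps)j$. Let $a^y$ agree with $a^*$ after $t_n$, and be within $\eta$ of the supremum $H'_n(p)$ on $[0,t_n]$. By \eqref{loc},
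\begin{align*}
r'(a^y)+p\cdot\E\Delta'(a^y)&\ \le\ -(1-2\eps)\theta^2q(x)+\eta,\\
p\cdot\E\Delta''(a^y)&\ \le\ \eps r''(a^*)+\eps H''_n(-p/\eps)\ \le\ \eps r''(a^*)+\eps\theta^2q(x).
\end{align*}
Writing $r'=2(r'+p\cdot\E\Delta')-(r'+2p\cdot\E\Delta')$, we also get
\[
r'(a^y)\le2\eta+H(2p)\le2\eta+5\theta^2q(x).
\]
The last two terms of \eqref{Phi} are at most $(1+\eps)q(x)+\theta(1+\eps)^2T(a^y)+C_\eps\eta$, and $\theta(1+\eps)^2\le2$. We bound $T(a^y)$ by \eqref{surgery} with $a=a^*$ and collect terms:
\[
\Phi(y,a^y)\le\big[1+\eps-(1-13\eps)\theta^2\big]q(x)+(1+O(\eps))\,j(\eta)+C_\eps\eta .
\]
Here $O(\eps)$ has an absolute constant, and the square bracket is nonpositive because $\eps<1/50$. Lemma \ref{lem:ver}(ii) gives the upper bound. We conclude by letting $\eps\to0$.
\end{proof}

\begin{Corollary}\label{cor:var}
Assume (A) and (E1)--(E3), and that $N$, $\Gc$ and $\Sigma_\tau$ are square integrable. Then
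\[
\Cc(\eta)\ \sim\ \frac{\E[\xi\cdot\Pi\xi]}{2\,\E\tau}\,\sqrt\eta .
\]
Suppose also that for each $p$ the supremum in \eqref{H} is attained by some $a^p$. In a cycle started with inventory $y$, use $a^p$ with $p=\sqrt\eta\,\Pi y$, truncated at $\lceil R\rceil$. This strategy is admissible for small $\eta$, and its cost is asymptotic to $\Cc(\eta)$.
\end{Corollary}

\begin{proof}
Let $n=\lceil R\rceil$. By square integrability and dominated convergence,
\begin{equation}\label{small}
\omega_n+\eta\,\E\big[(N\wedge n)^2\operatorname{tr}\Sigma_\tau\big]+\eta\,\E(N\wedge n)^3=o(1/R).
\end{equation}
For $a^0$ truncated at $n$ we have $RW_\eta(Z_\tau)\le CN^2$ and $RW_\eta(Z_\tau)\to W_0(\xi)$. Hence $\limsup Rj(\eta)\le\E W_0(\xi)$, and Theorem \ref{thm:elastic} gives the first claim.

For the second, take $V(y)=R\,U(y/R)$ with $U=(1+3\eps)W_0+AW_0^{3/2}$. Let $x=y/R$ and $p=\Pi x$, and let $a$ be $a^p$ truncated at $n$. Then $\nabla U(x)=\theta(x)p$ with $\theta(x)=1+3\eps+\frac32A\sqrt{W_0(x)}$. For $A$ large we have $\theta(x)H(p)\ge(1+2\eps)q(x)$ for all $x$. Since $r\ge0$ and $\theta(x)\ge1$, \eqref{trunc} gives
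\[
r(a)+\nabla U(x)\cdot\E Z^a_\tau\le\theta(x)\big(r(a)+p\cdot\E Z^a_\tau\big)\le-(1+2\eps)q(x)+o(1/R)(1+q(x)).
\]
By \eqref{small} and Lemma \ref{lem:risk}, $\eta\Rc(y,a)\le(1+\eps)q(x)+o(1/R)$. Also by \eqref{small},
\[
R\,\E\Dc_U(x,Z^a_\tau/R)\le(1+3\eps)\E W_0(Z^a_\tau)/R+C|x|/R+o(1/R).
\]
As in Step 5, $r(a^p)\le H(2p)$. So (E3) and dominated convergence give $\E W_0(Z^a_\tau)\le\E W_0(\xi)+\eps+C_\eps q(x)$ for small $\eta$. Finally $C|x|/R\le\eps q(x)/2+C_\eps\eta$. Adding up, $R\,\Phi(y,a)\le\E W_0(\xi)+O(\eps)$ for all $y$ and small $\eta$. The strategy does not depend on $\eps$, and Lemma \ref{lem:ver}(ii) concludes.
\end{proof}

\begin{Remark}[The multi-asset Avellaneda--Stoikov model]
Let unit requests arrive on each side of asset $i$ at the rate $A_i$. Let a quote at distance $s\in[0,\infty]$ be accepted with probability $e^{-k_is}$, and let the martingale prices have a positive definite covariance $\Sigma^0$. Each request ends a cycle, so $N=1$ and (E2) is trivial. For small $p$,
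\[
H(p)=\E\tau\sum_i\frac{2A_i}{e\,k_i}\big(\cosh(k_ip_i)-1\big).
\]
Condition (E3) holds because $se^{-k_is}$ has the unique, well separated maximizer $1/k_i$. Corollary \ref{cor:var} shows that the bid and ask distances $(1/k_i\pm\sqrt\eta\,(\Pi y)_i)^+$ are asymptotically optimal, where $\Pi\operatorname{diag}(A_ik_i/e)\,\Pi=\Sigma^0$. This is the inventory skew of the long-horizon formulas in \cite{Gue,BEGV}.
\end{Remark}

\subsection{The rigid case}

Let $d=1$. The market is {\it rigid} if:
\begin{itemize}
\item[\bf (R1)] there is $\kappa>0$ such that $r(a)\ge\kappa\,\E|Z^a_\tau-\xi|$ for all $a$, and $H(p)>0$ for $|p|>\kappa$.
\end{itemize}
Small skews now have no effect, so the inventory wanders over many cycles before it is corrected. We therefore assume a scaling limit:
\begin{itemize}
\item[\bf (R2)] $1-\E e^{it\xi}\sim\varsigma|t|^\beta$ as $t\to0$, with $\beta\in(1,2]$ and $\varsigma>0$. If $\beta<2$, then $\P(N+\Gc>x)=O(x^{-\beta})$. If $\beta=2$, then $N$ and $\Gc$ are square integrable.
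\end{itemize}

\begin{Theorem}\label{thm:rigid}
Assume (A), (R1) and (R2). Set $\iota:=\int_0^1(1-x^2)^{\beta/2}dx$ and
\begin{equation}\label{Q}
Q:=\Big(\frac{\kappa\,\varsigma\,\Gamma(1+\beta)}{2\iota\,\eta\bS}\Big)^{1/(1+\beta)}.
\end{equation}
Then
\[
\Cc(\eta)\ \sim\ \frac{\eta\bS Q^2}{(\beta-1)\,\E\tau}.
\]
\end{Theorem}

\begin{proof}
{\it Step 1: the limiting equation.} Let $v$ be the even function with $v(0)=0$ and $v''(x)=\iota^{-1}((1-x^2)^+)^{\beta/2}$. Then $|v'|\le1$, and $v'=\pm1$ for $\pm x\ge1$. The Fourier transform $\hat f$ of $v''$ is bounded and $O(|t|^{-1-\beta/2})$, by the decay of Bessel functions. Since $\E\xi=0$, Fourier inversion gives
\[
Q^\beta\big(\E v(x+\xi/Q)-v(x)\big)=\frac1{2\pi}\int\hat f(t)e^{itx}\,\frac{Q^\beta(1-\E e^{it\xi/Q})}{t^2}\,dt .
\]
By (R2), $|1-\E e^{it\xi}|\le C|t|^\beta$ for all $t$. So the right side converges, uniformly in $x$, to
\[
\mathcal Av(x):=\frac\varsigma{2\pi}\int\hat f(t)e^{itx}|t|^{\beta-2}dt .
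\]
Put $\mu:=\varsigma\Gamma(1+\beta)/(2\iota)$. We claim that
\begin{equation}\label{lim}
\frac{\mathcal Av(x)}\mu+x^2\ \ge\ \frac1{\beta-1},\qquad\text{with equality for }|x|\le1 .
\end{equation}
For $\beta=2$ this is immediate, as $\mathcal Av=\varsigma v''$. For $\beta<2$ the function $\mathcal Av$ is even and $C^1$, and it is the Riesz potential
\[
\mathcal Av(x)=\frac{\varsigma}{2\Gamma(2-\beta)|\cos(\pi\beta/2)|}\int_{-1}^1|x-s|^{1-\beta}v''(s)\,ds .
\]
In particular it is convex on $[1,\infty)$. At $x=0$ the integral equals $\Gamma(1-\beta/2)\Gamma(1+\beta/2)/\iota$, and the reflection formula gives $\mathcal Av(0)=\mu/(\beta-1)$. Getoor's identity \cite{Get} states that the fractional Laplacian with symbol $|t|^\beta$ maps $((1-x^2)^+)^{\beta/2}$ to a function equal to $\Gamma(1+\beta)$ on $(-1,1)$. Hence $(\mathcal Av)''=-2\mu$ there. This proves equality in \eqref{lim} on $[-1,1]$, and convexity gives the inequality outside.

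By \eqref{Q}, $\Lambda:=\eta\bS Q^2=\kappa\mu Q^{1-\beta}$. Note that $\eta=o(\Lambda)$ and $Q=o(R)$.

\smallskip
{\it Step 2: lower bound.} Let $V(y)=(1-\eps)\kappa Q\,v(y/Q)$. It is $\kappa$-Lipschitz, so (R1) gives $r(a)+\E V(y+Z^a_\tau)\ge\E V(y+\xi)$. By Lemma \ref{lem:risk} and Step 1, uniformly in $y$ and $a$,
\[
\Phi(y,a)\ge(1-\eps)\Lambda\Big(\frac{\mathcal Av(y/Q)}\mu+\frac{y^2}{Q^2}\Big)-o(\Lambda)\ge\frac{(1-\eps)\Lambda}{\beta-1}-o(\Lambda).
\]

\smallskip
{\it Step 3: upper bound.} Let $\kappa'=(1+\eps)\kappa$. By (R1) and \eqref{trunc}, there are $\gamma_0>0$ and truncated strategies $a^\pm$, independent of $\eta$, with $r(a^\pm)\pm\kappa'\E Z^{a^\pm}_\tau\le-\gamma_0$. Use $a^\pm$ when $\pm y>Q$. When $|y|\le Q$, use $a^0$ truncated at $n=\lceil MQ\rceil$, with $M$ a large constant. Take
\[
V(y)=\kappa'Q\,v(y/Q)+A\eta\big((|y|-x_0R)^+\big)^3,\qquad 4\bS x_0^2=\gamma_0/2,\quad 3A\gamma_0/\kappa'=4\bS+1 .
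\]
Let $y>Q$ and put $s=(y-x_0R)^+$. The risk term is at most $\gamma_0/2+4\eta\bS s^2+O(\eta)$. Since $\E Z^{a^+}_\tau\le-\gamma_0/\kappa'$, Taylor's formula gives
\[
\Phi(y,a^+)\le-\gamma_0/2+O(1/Q)+\eta\big(-s^2+C(s+1)\big)\le0
\]
for small $\eta$. The case $y<-Q$ is symmetric.

For $|y|\le Q$ the cubic term vanishes at all reachable points, because $Q=o(R)$. By Lemma \ref{lem:risk} and the equality in \eqref{lim},
\[
\Phi(y,a^y)\le C\omega_n+\frac{(1+\eps)\Lambda}{\beta-1}+C\eta\,\E\big[(N\wedge n)^2\Sigma_\tau\big]+o(\Lambda).
\]
The third term is $o(\eta Q^2)$ by dominated convergence. By (R2), $\omega_n\le CM^{1-\beta}\Lambda$. Apply Lemma \ref{lem:ver}, then let $M\to\infty$ and $\eps\to0$.
\end{proof}

\section{The four power laws of the Markov renewal model}\label{sec:four}

We return to the model of Section \ref{sec:FP} and make the following non-degeneracy assumption.
\begin{itemize}
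\item[\bf (M)] For $\nu=\pm$, we have $u_\nu>0$ on $[0,\infty)$ and $\liminf_{s\to\infty}|G_\nu(s)|/u_\nu(s)>0$. At least one $G_\nu$ takes a positive value. The functions $G_\pm$ have finitely many zeros, possibly none. Each zero lies in $(0,\infty)$, and the function has a nonzero derivative there.
\end{itemize}

\begin{Proposition}\label{prop:check}
Under (M), condition (A) holds and
\begin{equation}\label{HFP}
H(p)=\sum_\nu\int_0^\infty\big(|p|u_\nu(s)-|G_\nu(s)|\big)^+\bar F(s)\,ds .
\end{equation}
If $G_+$ or $G_-$ has a zero, the market is elastic, with
\[
K=2\sum_\nu\ \sum_{s:\,G_\nu(s)=0}\frac{\bar F(s)u_\nu(s)^2}{|G'_\nu(s)|}.
\]
Otherwise it is rigid, with $\kappa=\inf_{\nu,s}|G_\nu(s)|/u_\nu(s)$.
\end{Proposition}

\begin{proof}
Integrability follows from $m<\infty$ and the boundedness of the rates. The inventory drift is $-I\sum_\nu\nu\ell^\nu u_\nu(S)$, so $\E\xi=0$ by \eqref{occ}. We have $\delta+\theta^\infty(0)\ge0$, so $G_\nu>0$ forces $\lambda_\nu>0$. With positive probability, then, $\xi$ has a nondegenerate compound Poisson component given the price path. This proves (A).

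Write $\ell^0$ for the risk-neutral strategy. The expression in \eqref{H} equals
\[
\E\int_0^\tau\sum_\nu(\ell^\nu-\ell^{0,\nu})(G_\nu+p\nu Iu_\nu)\,dt .
\]
It is maximized by $\ell^\nu=\ind\{G_\nu+p\nu Iu_\nu>0\}$, and \eqref{occ} gives \eqref{HFP}. Moreover,
\[
r(\ell)=\E\int_0^\tau\sum_\nu|G_\nu|\,|\ell^\nu-\ell^{0,\nu}|\,dt,\qquad
\E|Z^\ell_\tau-\xi|\le\E\int_0^\tau\sum_\nu u_\nu|\ell^\nu-\ell^{0,\nu}|\,dt .
\]
If there is no zero, these formulas and \eqref{HFP} give (R1).

Suppose there is a zero. For small $p$ the integrand of \eqref{HFP} is supported near the zeros, and linearizing $G_\nu$ there gives (E1). The expected number of spells that reach a given age after $t_n$ is at most $\E[\mathsf n;N>n]$. Hence $H''_n\le\E[\mathsf n;N>n]\,H/\bar F(s_0)$ for small $p$, where $s_0$ exceeds all the zeros. This proves (E2). Finally, for each $\eps>0$,
\[
\E|Z^\ell_\tau-\xi|\le\frac{r(\ell)}\eps+2\sum_\nu\int_0^\infty u_\nu\ind_{|G_\nu|\le\eps u_\nu}\bar F\,ds .
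\]
The last term tends to zero with $\eps$, which proves (E3).
\end{proof}

Thus, in the elastic case, Theorem \ref{thm:elastic} applies to every duration law of the model with finite mean. We now evaluate the cost in two classes of laws.

For durations of finite variance, let $\chi$ be the risk-neutral inventory change over a spell with $I=+1$, and set
\[
\sigma^2:=\E\Big[\Big(\chi-\frac{1-B}{1-\alpha}\,\E\chi\Big)^2\Big].
\]
For heavy tails we assume:
\begin{itemize}
\item[\bf (P)] The density of $D$ is asymptotic to $c_F\beta s^{-\beta-1}$ as $s\to\infty$, with $\beta\in(1,2)$ and $c_F>0$. The limits $\bar u_\nu:=\lim_{s\to\infty}u_\nu(s)$ and $\kappa_\nu:=\lim_{s\to\infty}G_\nu(s)/u_\nu(s)$ exist and are positive, and $b:=\bar u_--\bar u_+\ne0$.
\end{itemize}
The hazard rates then vanish at infinity. So the second sentence of (P) holds when $\lambda_\pm$ have positive limits with $\lambda_+(\infty)\vartheta_+\ne\lambda_-(\infty)\vartheta_-$, and $\theta^\infty$ has a limit of modulus less than $\delta-\phi$. The imbalance $b$ is produced by the weak adverse selection of \cite{FP} and by unequal fill sizes.

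In the elastic case, Lemma \ref{lem:W}(b) identifies $W$ as the even function with $W(0)=0$ and $H(W'(x))=\bS x^2$, $W'\ge0$ on $[0,\infty)$. For measurable $\ell:[0,\infty)\to[0,1]^2$, put
\[
x_\ell(s):=\int_0^s(\ell^-\bar u_--\ell^+\bar u_+),\qquad
k_\ell(s):=\sum_\nu\kappa_\nu\bar u_\nu\big(1-\ell^\nu(s)\big)+w\,x_\ell(s)^2 ,
\]
and define the deterministic problem
\begin{equation}\label{J}
\Jc(\ell):=\int_0^\infty\Big[\int_0^sk_\ell+W(x_\ell(s))\Big]\beta s^{-\beta-1}ds,\qquad \Jc^*:=\inf_\ell\Jc(\ell).
\end{equation}

\begin{Theorem}\label{thm:four}
Consider the Markov renewal model under (M).
\begin{enumerate}
\item If $\E D^2<\infty$ and the market is elastic, then
\[
\Cc(\eta)\sim\frac{\sigma^2}{2m}\Big(\frac{2\eta\bS}K\Big)^{1/2}.
\]
\item If $\E D^2<\infty$ and the market is rigid, then
\[
\Cc(\eta)\sim\frac1{2m}\Big(\frac{3\kappa\sigma^2}2\Big)^{2/3}(\eta\bS)^{1/3}.
\]
\item If (P) holds and the market is rigid, then, with $\iota$ as in Theorem \ref{thm:rigid},
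\[
\Cc(\eta)\sim\frac1{2m(\beta-1)}\Big(\frac{\pi\beta\,\kappa\,c_F|b|^\beta}{2\iota\sin(\pi\beta/2)}\Big)^{2/(\beta+1)}(\eta\bS)^{(\beta-1)/(\beta+1)}.
\]
\item If (P) holds and the market is elastic, then $0<\Jc^*<\infty$ and
\[
\Cc(\eta)\sim\frac{c_F\Jc^*}m\,\eta^{(\beta-1)/2}.
\]
When $w=0$, so that risk is measured by the quadratic variation of the price,
\begin{equation}\label{explicit}
\Jc^*=\frac{|b|^\beta}{\beta-1}\int_0^{\kappa_b}\Big(\frac{\bS}{H(p)}\Big)^{(\beta-1)/2}dp ,
\end{equation}
where $\kappa_b=\kappa_-$ if $b>0$ and $\kappa_b=\kappa_+$ if $b<0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
{\it Cases 1 and 2.} If $\E D^2<\infty$, then $\tau$, $N$, $\Gc$ and $\Sigma_\tau$ are square integrable. At the ends of spells, the risk-neutral process $Y+I\,\E\chi/(1-\alpha)$ is a martingale. Its increments have conditional variance $\sigma^2$. Since $I=+1$ at both ends of a cycle and $\E\mathsf n=2$, Wald's identity gives $\E\xi^2=2\sigma^2$. Apply Corollary \ref{cor:var} with $\Pi=(2\bS/K)^{1/2}$, or Theorem \ref{thm:rigid} with $\beta=2$, $\varsigma=\sigma^2$ and $\iota=2/3$.

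{\it Case 3.} By Lemma \ref{lem:spell}, $\P(\xi>x)\sim\P(\xi<-x)\sim c_F|b|^\beta x^{-\beta}$ and $\P(N+\Gc>x)=O(x^{-\beta})$. A centered variable with these two tails satisfies $1-\E e^{it\xi}\sim\varsigma|t|^\beta$, where
\[
\varsigma=\frac{\pi c_F|b|^\beta}{\Gamma(\beta)\sin(\pi\beta/2)};
\]
see \cite[Theorem 2.6.5]{IL}. Theorem \ref{thm:rigid} applies.

{\it Case 4.} Proposition \ref{prop:long} shows that $j(\eta)\sim2c_F\Jc^*R^{1-\beta}$. Theorem \ref{thm:elastic} then gives the asymptotics.

To prove \eqref{explicit}, let $w=0$ and, by symmetry, $b>0$. Then $k_\ell\ge\kappa_-(b-\dot x_\ell)^+$. So the bracket in \eqref{J} is at least
\[
\min_x\big\{\kappa_-(bs-x)^++W(x)\big\}=\int_0^{bs}\big(W'(x)\wedge\kappa_-\big)dx .
\]
Let $x^*$ solve $W'(x^*)=\kappa_-$. Take $\ell^+=1$, with $\ell^-=1$ until time $x^*/b$ and $\ell^-=\bar u_+/\bar u_-$ afterwards. This control attains the bound for every $s$. Therefore
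\[
\Jc^*=b^\beta\int_0^\infty x^{-\beta}\big(W'(x)\wedge\kappa_-\big)dx .
\]
Since $W'(x)>p$ exactly when $x>(H(p)/\bS)^{1/2}$, Fubini's theorem gives \eqref{explicit}.
\end{proof}

\subsubsection*{Financial interpretation}

In case 1, Corollary \ref{cor:var} tells the agent to post on side $\nu$ when
\[
G_\nu(S_t)>-\nu\sqrt\eta\,\Pi\,u_\nu(S_t)\,I_ty ,
\]
where $y$ is her inventory at the start of the cycle. This has the form of the inventory-dependent barrier in \cite{FP}, with $2\eta$ replaced by $\sqrt\eta\,\Pi$. She sheds risk by adjusting trades on which she barely breaks even.

In cases 2 and 3 there are no such trades. She ignores her inventory inside the band $[-Q,Q]$, except for withdrawing from exceptionally long cycles. Outside the band she gives up the cheapest trades.

In case 4 the cost is set by rare spells of length about $\eta^{-1/2}$, each of which leaves a large position to unwind. Formula \eqref{explicit} involves $H$ on the whole interval $[0,\kappa_b]$. Its curvature at zero, which is all that a quadratic approximation retains, no longer determines the cost. For $\beta=3/2$ the exponents $1/2$ and $1/3$ become $1/4$ and $1/5$.

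\section{Conclusion and further developments}\label{sec:end}

In an elastic regenerative market, the long-run problem with a small running penalty reduces to a problem on one cycle. This reduction justifies the Riccati skew under second moments, and it remains valid when the flow has infinite variance. Together with the rigid case, it gives four exact power laws for the Markov renewal model.

We have obtained leading terms only, for a quadratic penalty and an agent who does not affect the market. In particular, her past quotes give her no queue priority. We have not evaluated the cost for degenerate zeros of $G_\pm$, for tail index $2$, or for heavy tails with $b=0$. Exponential utility, and long-memory flows that do not regenerate, would need other arguments.

\appendix

\section{Properties of the fluid cost}\label{app:W}

\begin{proof}[Proof of Lemma \ref{lem:W}]
We have $H^*\ge0$ and $H^*(0)=0$. By (E1) and convexity, $H^*(u)=\frac12u\cdot K^{-1}u+o(|u|^2)$ as $u\to0$. Also $H^*(u)=\infty$ for $|u|>L\,\E N$, so paths of finite cost have bounded speed.

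\smallskip
{\it (a)} The function $W$ is convex because the integrand in \eqref{W} is jointly convex. Moving straight to the origin at a small constant speed costs $O(|x|+|x|^3)$. For small $x$, the path $\dot x=-K\Pi x$ costs $W_0(x)(1+o(1))$. The speed bound gives $W(x)\ge c|x|^3$.

Given $\theta\in(0,1)$, there is $\rho>0$ such that $H(\theta\Pi x)\le q(x)$ on $\{W_0\le\rho\}$. On this set, $H^*(-\dot x)+q(x)\ge-\theta\Pi x\cdot\dot x$. So $\theta(W_0\wedge\rho)$ decreases along any path no faster than cost accumulates. A path of finite cost has $\liminf_{t\to\infty}|x_t|=0$. Hence $W\ge\theta(W_0\wedge\rho)$, and (a) follows.

\smallskip
{\it (b)} Let $p\in\partial W(x)$ and $H^*(u)<\infty$. Moving from $x+tu$ to $x$ in time $t$ gives
\[
t\,p\cdot u\le W(x+tu)-W(x)\le t\big(H^*(u)+q(x)\big)+o(t).
\]
So $H(p)\le q(x)$. Conversely, a path from $x$ that is within $t^2$ of the infimum satisfies
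\[
t^2\ge\int_0^t\big[H^*(-\dot x_s)+q(x_s)+p\cdot\dot x_s\big]ds\ge t\big(q(x)-H(p)\big)+o(t).
\]

\smallskip
{\it (c)} Let $\psi(e):=A(|e|^2+|e|^3)$ with $A$ large. Consider the inf-convolution
\[
W_A(x):=\min_z\big\{W(z)+\psi(x-z)\big\},
\]
and let $z$ be the minimizer. The function $W_A$ is convex and $C^1$, with $\nabla W_A(x)=\nabla\psi(x-z)\in\partial W(z)$. The subgradients of $W$ at $z$ are $O(|z|+|z|^2)$, so $|x-z|\le CA^{-1/2}|z|$. By (a) and (b), uniformly in $x$,
\[
H(\nabla W_A(x))=q(z)=\big(1+O(A^{-1/2})\big)q(x),\qquad W(x)\ge W_A(x)\ge W(z)\ge(1-CA^{-1/2})W(x).
\]
Using $z$ as a competitor at $x+e$ gives
\[
0\le\Dc_{W_A}(x,e)\le\Dc_\psi(x-z,e)\le CA|e|^2(1+|x|+|e|).
\]
In particular $\nabla W_A$ is locally Lipschitz.

Given $\eps'\in(0,1)$, take $A$ large and $\rho$ small so that $|W_A-W_0|\le\eps'|x|^2$ for $|x|\le4\rho$. Comparing difference quotients with step $\sqrt{\eps'}|x|$ and using convexity, we get $|\nabla W_A-\Pi x|\le C\sqrt{\eps'}|x|$ for $|x|\le2\rho$. Let $\varphi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Set
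\[
U(x):=W_A(x)+\varphi(x/\rho)\big(W_0(x)-W_A(x)\big).
\]
Then $\nabla U=\Pi x+O(\sqrt{\eps'}|x|)$ for $|x|\le2\rho$. With (E1), this gives the first two bounds in (c) when $\eps'$ and $\rho$ are small. The bounds on $\Dc_U$ hold because $U-W_A$ has compact support and a Lipschitz gradient.

Finally let $|x|\le\rho/2$. If $|e|\le\rho/2$, then $\Dc_U(x,e)=U(e)$. Otherwise, since $|\nabla U|\le C(|\cdot|+|\cdot|^2)$, we have $|\Dc_U(x,e)-U(e)|\le C|x|(1+|e|^2)\le C_\rho|x|\,U(e)$.
\end{proof}

\section{Cycles containing a long spell}\label{app:long}

In this appendix we assume (M) and (P). Let $D^*$ be the longest duration in the cycle and $I^*$ the direction of that spell. Let $n_x$ be the number of spells in the cycle that are longer than $x$. For a cycle strategy $a$, let $M^a$ be $Z^a$ minus its compensator, and set
\[
\Theta^a:=\sup_{t\le\tau}|M^a_t|+\tau-D^*.
\]

\begin{Lemma}\label{lem:spell}
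We have $\sup_a\E(\Theta^a)^2<\infty$. As $x\to\infty$,
\begin{gather*}
\E[n_x(n_x-1)]=O(x^{-2\beta}),\qquad \P(D^*>x,\ I^*=\pm1)\sim c_Fx^{-\beta},\\
\P(\pm\xi>x)\sim c_F|b|^\beta x^{-\beta},\qquad \P(\tau+N+\Gc>x)=O(x^{-\beta}).
\end{gather*}
\end{Lemma}
\begin{proof}
Doob's inequality gives $\E\sup|M^a|^2\le C\,\E\tau$. Given the signs $B_k$, the durations are independent, with tails at most $C\bar F$. Moreover
\[
(\tau-D^*)^2\le\tau^2-\sum_kD_k^2=\sum_{k\ne l}D_kD_l .
\]
Hence $\E(\tau-D^*)^2\le C\,\E\mathsf n^2$. In the same way, $\E[n_x(n_x-1)]\le C\,\E[\mathsf n^2]\bar F(x)^2$. The expected number of spells of a given direction that are longer than $x$ is $\bar F(x)$. This gives the tail of $(D^*,I^*)$.

At large ages the risk-neutral agent posts on both sides. So
\[
\xi=I^*\big(bD^*+o(D^*)\big)+O(1+\Theta^{a^0}),
\]
where the $o(\cdot)$ term is a deterministic function of $D^*$. Square integrable terms do not affect tails of index $\beta<2$. Finally $\Gc\le C\tau$, and $N$ is at most $C\tau$ plus a square integrable variable.
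\end{proof}

\begin{Proposition}\label{prop:long}
If the market is elastic, then $0<\Jc^*<\infty$ and $j(\eta)\sim2c_F\Jc^*R^{1-\beta}$.
\end{Proposition}

\begin{proof}
{\it Step 1: the deterministic problem.} For $M>1$ set
\[
\Jc_M(\ell):=\int_{1/M}^\infty\Big[\int_0^{s\wedge M}k_\ell+W(x_\ell(s))\ind_{s\le M}\Big]\beta s^{-\beta-1}ds .
\]
These functionals are weak-$*$ continuous on the compact set of controls, and they increase to $\Jc$. Hence $\min\Jc_M\uparrow\Jc^*$, and $\Jc^*$ is attained by some $\ell^*$. The control equal to $(1,1)$ on $[0,1]$ and to $(0,0)$ afterwards has finite cost, since $1<\beta<2$. No control has zero cost, since $b\ne0$.

\smallskip
{\it Step 2: one spell.} For a deterministic control $\ell$, viewed as a function of the age, define
\[
\hat x_\ell(s):=\int_0^s(\ell^-u_--\ell^+u_+),\qquad
\hat k_\ell:=\sum_\nu\big(\max(G_\nu,0)-\ell^\nu G_\nu\big)+w\eta\,\hat x_\ell^2 ,
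\]
and
\[
\Psi(\ell,D):=\ind_{D>R/M}\Big[\int_0^{D\wedge MR}\hat k_\ell+W_\eta(\hat x_\ell(D))\ind_{D\le MR}\Big]\ \le\ C_MR .
\]
We rescale ages and inventories by $R$. By (P) and bounded convergence, uniformly in $\ell$,
\begin{equation}\label{scale}
\E\Psi(\ell(\cdot/R),D)=c_FR^{1-\beta}\big(\Jc_M(\ell)+o(1)\big).
\end{equation}

Fix $\gamma\in(\beta/2,1)$. For a cycle strategy $a$, let $\Ec:=\{\Theta^a\le R^\gamma\}$. By Lemma \ref{lem:spell}, $\P(\Ec^c)=o(R^{-\beta})$ uniformly in $a$. On $\Ec$, for large $R$, at most one spell is longer than $R/M$. If $\ell$ is the control used during the longest spell, then on $\Ec$,
\begin{equation}\label{track}
Z^a_t=I^*\hat x_\ell(S_t)+O(R^\gamma)\ \text{ during that spell},\qquad Z^a_\tau=I^*\hat x_\ell(D^*)+O(R^\gamma).
\end{equation}
Let $\Xi^a$ be the realized sum of the regret, the term $w\eta\int(Z^a)^2dt$, and $W_\eta(Z^a_\tau)$. Thus $r(a)+T(a)$ equals $\E\Xi^a$ plus the expected penalty due to $w'[P]$.

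\smallskip
{\it Step 3: lower bound.} Generate the small orders of the $k$-th spell from a marked Poisson process on $[0,\infty)$ that is independent of $(D_k,B_k)$, and stop it at $D_k$. During this spell, a predictable strategy coincides with a random function $\ell_k$ of the age, determined by that process and by the earlier spells. So $D_k$ is independent of the pair formed by $\ell_k$ and the event $\{k\le\mathsf n\}$. Since $\E\mathsf n=2$, \eqref{scale} gives
\[
\E\sum_{k\le\mathsf n}\Psi(\ell_k,D_k)\ge2c_FR^{1-\beta}\big(\min\Jc_M-o(1)\big).
\]
On $\Ec$, \eqref{track} and the evenness of $W$ give
\[
\Xi^a\ge\sum_{k\le\mathsf n}\Psi(\ell_k,D_k)-C_MR^\gamma\ind_{D^*>R/M}.
\]
The last term has mean $o(R^{1-\beta})$. With $x=R/M$, the event $\Ec^c$ contributes to the mean of the sum at most
\[
C_MR\,\E[n_x;\Ec^c]\le C_MR\big(\P(\Ec^c)+\E[n_x(n_x-1)]\big)=o(R^{1-\beta}).
\]
Letting $\eta\to0$ and then $M\to\infty$, we get $\liminf R^{\beta-1}j(\eta)\ge2c_F\Jc^*$.

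\smallskip
{\it Step 4: an almost optimal binary control.} Let $\ell_M$ equal $(1,1)$ on $[0,1/M]$, $\ell^*$ on $(1/M,M]$, and $(0,0)$ afterwards. On $[0,M]$ we have $|x_{\ell_M}-x_{\ell^*}|\le C(s\wedge M^{-1})$. Also
\[
\int_0^\infty(s^{-\beta}+s^{-\beta-1})(s\wedge M^{-1})^2ds\to0\quad\text{as }M\to\infty.
\]
By \eqref{quasi}, the cost that $\ell_M$ incurs at ages up to $M$ is therefore at most $\Jc^*+o(1)$. At later ages it incurs at most
\[
CM^{1-\beta}\big(1+w\,x_{\ell^*}(M)^2\big)+CM^{-\beta}W(x_{\ell^*}(M)).
\]
This tends to zero along a sequence $M\to\infty$, because $s^{-\beta}wx_{\ell^*}^2+s^{-\beta-1}W(x_{\ell^*})$ is integrable. Binary controls are weak-$*$ dense on $(1/M,M]$. So we may take $\ell_M$ with values in $\{0,1\}^2$, and with $\Jc(\ell_M)\to\Jc^*$ along that sequence.

\smallskip
{\it Step 5: upper bound.} Define a cycle strategy $a$ as follows. In each spell, act risk-neutrally up to age $R/M$, and then follow $\ell_M(\cdot/R)$. Become idle for the rest of the cycle as soon as the age exceeds $MR$ or $|Z^a|$ exceeds $A_MR$, where $A_M:=1+M\sup(u_++u_-)$.

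Since $|Z^a|\le\min(C_MR,LN)$, the penalty due to $w'[P]$ has mean at most $C_MR^{-1}\E[N\mathsf n]=o(R^{1-\beta})$. Also $\Xi^a\le C_M(R+\tau)$. For any $M'$,
\[
\E[\tau;\Ec^c]\le M'R\,\P(\Ec^c)+C(M'R)^{1-\beta},
\]
so $\E[\Xi^a;\Ec^c]=o(R^{1-\beta})$.

On $\Ec$, for large $R$, the level $A_MR$ is not reached. If in addition $D^*\le R/M$, there is no regret, $\tau\le2R$, and $|Z^a|\le C(D^*+\Theta^a)\le CR$. So $\Xi^a\le C(D^*+\Theta^a)^2/R$, with $C$ independent of $M$. By Lemma \ref{lem:spell}, this case contributes at most $CM^{\beta-2}R^{1-\beta}+O(1/R)$.

Suppose instead that $\Ec$ holds and $D^*>R/M$. The control used in the longest spell equals $\ell:=\ell_M(\cdot/R)$ outside a fixed bounded range of ages. By \eqref{track},
\[
\Xi^a\le\int_0^{D^*}\hat k_\ell+W_\eta(\hat x_\ell(D^*))+C_MR^\gamma(1+D^*/R).
\]
We bound the right side by the sum of the same expression over all spells longer than $R/M$. By Wald's identity and the rescaling of Step 2, its mean is at most $2c_FR^{1-\beta}(\Jc(\ell_M)+o(1))$. Altogether,
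\[
\limsup R^{\beta-1}j(\eta)\le2c_F\Jc(\ell_M)+CM^{\beta-2}.
\]
We conclude by letting $M\to\infty$ along the sequence of Step 4.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AG} G. Agrawal and A. Goswami. A semi-Markovian approach to model the tick-by-tick dynamics of stock price. arXiv:2209.04620, 2022.

\bibitem{AS} M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. {\it Quantitative Finance}, 8:217--224, 2008.

\bibitem{Bar} A. Barzykin. Hawkes-driven OTC market making: Volterra-Riccati approximation. arXiv:2608.02002, 2026.

\bibitem{BEGV} P. Bergault, D. Evangelista, O. Gu\'eant and D. Vieira. Closed-form approximations in multi-asset market making. {\it Applied Mathematical Finance}, 28, 2021. arXiv:1810.04383.

\bibitem{CSST} J. Cao, D. \v{S}i\v{s}ka, L. Szpruch and T. Treetanthiploet. Logarithmic regret in the ergodic Avellaneda--Stoikov market making model. arXiv:2409.02025, 2024.

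\bibitem{CdL} R. Cont and A. de Larrard. Price dynamics in a Markovian limit order market. {\it SIAM Journal on Financial Mathematics}, 4:1--25, 2013.

\bibitem{FP} P. Fodra and H. Pham. High frequency trading and asymptotics for small risk aversion in a Markov renewal model. {\it SIAM Journal on Financial Mathematics}, 6, 2015. arXiv:1310.1756.

\bibitem{Get} R. K. Getoor. First passage times for symmetric stable processes in space. {\it Transactions of the American Mathematical Society}, 101:75--90, 1961.

\bibitem{Gue} O. Gu\'eant. Optimal market making. {\it Applied Mathematical Finance}, 24, 2017. arXiv:1605.01862.

\bibitem{GLF} O. Gu\'eant, C.-A. Lehalle and J. Fernandez-Tapia. Dealing with the inventory risk: a solution to the market making problem. {\it Mathematics and Financial Economics}, 7:477--507, 2013.

\bibitem{GP} F. Guilbaud and H. Pham. Optimal high-frequency trading with limit and market orders. {\it Quantitative Finance}, 13:79--94, 2013.

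\bibitem{IL} I. A. Ibragimov and Yu. V. Linnik. {\it Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.

\bibitem{KR} J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. {\it Operations Research}, 66, 2018.

\bibitem{KM} C. K\"uhn and J. Muhle-Karbe. Optimal liquidity provision. {\it Stochastic Processes and their Applications}, 125, 2015. arXiv:1309.5235.

\bibitem{LMF} F. Lillo, S. Mike and J. D. Farmer. Theory for long memory in supply and demand. {\it Physical Review E}, 71:066122, 2005.

\bibitem{Mey} S. Meyn. {\it Control Techniques for Complex Networks}. Cambridge University Press, 2008.

\bibitem{MO} E. Mordecki and F. Oli\'u. Two sided long-time optimization singular control problems for L\'evy processes and Dynkin's games. arXiv:2403.05731, 2024.

\bibitem{ML} F. Moret and F. Lillo. Deep learning of robust market making under regime-switching order flow. arXiv:2609.11614, 2026.

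\bibitem{QV} T. Qu and S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

\bibitem{RZ} M. Rosenbaum and J. Zhang. Multi-asset market making under the quadratic rough Heston. arXiv:2212.10164, 2022.

\end{thebibliography}

\end{document}
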